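\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\newcommand{\SU}{\mathsf{SU}}
\newcommand{\LU}{\mathsf{LU}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\LCl}{\mathsf{LCl}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\avg}{\mathbb{E}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
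\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{A short proof of constant spectral gaps for brickwork circuits and Pauli rotations on qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baer and Haah bounded the spectral gaps of four random walks on $n$ qubits by constants that depend neither on $n$ nor on the representation. The walks are the Random Pauli Rotation, the Brickwork Random Unitary Circuit, and their Clifford versions. We give a short proof of all four bounds.

For two layers of gates (central phases included) on an open chain of $n\ge2$ qubits, we obtain a gap of at least $1/50$ for Clifford gates and $1/800$ for Haar gates. The main step sorts the thirty signed Pauli operators on two qubits into a few orbits. It requires no computer, character table, three-qubit spectrum, or detectability lemma. For Pauli rotations we give a condensed form of the original argument.
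\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A random circuit is a random walk on a compact group, and its spectral gap controls how quickly all of its moments approach those of the Haar measure. We use the definitions of Baer and Haah~\cite{BH26}.

\begin{definition}
Let $\rho$ be a finite dimensional unitary representation of a compact group~$G$. For a closed subgroup $H$, the Haar average $\Pi(H)=\avg_{h\sim H}\rho(h)$ is the orthogonal projector onto the $H$-fixed vectors. The \emph{moment operator} and the \emph{spectral gap} of a probability measure $\nu$ on $G$ are
\[
M(\nu,\rho)=\avg_{g\sim\nu}\rho(g),
\qquad
\Delta(\nu,G)=1-\sup_\rho\,\norm{M(\nu,\rho)-\Pi(G)},
\]
where the supremum is over all finite dimensional unitary representations of $G$.
\end{definition}

\begin{definition}
Let $\calP_n$ consist of the $4^n-1$ nonidentity $n$-fold tensor products of $\one,\sigma^x,\sigma^y,\sigma^z$. We call the elements of $\pm\calP_n$ \emph{signed Paulis}. The Clifford group $\Cl(n)$ is the finite group of those elements of $\SU(2^n)$ that permute the signed Paulis by conjugation. For a set $S$ of qubits, $\LU(S)$ consists of the elements of $\SU(2^n)$ of the form $U_S\otimes\one$, and $\LCl(S)=\LU(S)\cap\Cl(n)$. Both contain the center $\calZ$ of $\SU(2^n)$. In the following four walks, all random choices are uniform and independent.
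\begin{itemize}
\item The \emph{Random Pauli Rotation} $\nu_{\mathsf{RPR}}$ is the law of $e^{\ii\theta P}$ with $P\in\calP_n$ and $\theta\in\RR/2\pi\ZZ$.
\item The \emph{Random Pauli Clifford Rotation} $\nu_{\mathsf{RPCR}}$ is the law of $c\,e^{\ii\theta P}$ with $c\in\calZ$, $P\in\calP_n$ and $\theta\in\frac\pi4\ZZ/2\pi\ZZ$.
\item The \emph{Brickwork Random Unitary Circuit} $\nu_{\mathsf{BRUC}}$ is the law of $(U_2U_4\cdots)(U_1U_3\cdots)$ with $U_k\in\LU(\{k,k+1\})$ for $1\le k\le n-1$.
\item The \emph{Brickwork Random Clifford Circuit} $\nu_{\mathsf{BRCC}}$ is the law of the same product with $U_k\in\LCl(\{k,k+1\})$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
For all $n\ge1$ in (1) and (2), and all $n\ge2$ in (3) and (4),
\begin{enumerate}
\item $\Delta(\nu_{\mathsf{RPR}},\SU(2^n))>1/16$ (Theorem~\ref{thm:rotations});
\item $\Delta(\nu_{\mathsf{RPCR}},\Cl(n))>1/8$ (Theorem~\ref{thm:rotations});
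\item $\Delta(\nu_{\mathsf{BRUC}},\SU(2^n))\ge1/800$ (Theorem~\ref{thm:BRUC});
\item $\Delta(\nu_{\mathsf{BRCC}},\Cl(n))\ge1/50$ (Theorem~\ref{thm:BRCC}).
\end{enumerate}
\end{theorem}

This implies the main theorem of~\cite{BH26}, whose four strict lower bounds are $2^{-4}$, $2^{-3}$, $2^{-53}$ and~$2^{-7}$. Our contribution is the proof of the brickwork bounds. Beyond basic representation theory, we assume only the standard facts on the Clifford group in Remark~\ref{rem:clifford} and the addition formula for spherical harmonics on the two-sphere.

\subsection{Previous work}

Gap bounds for local random circuits were proved by Brand\~ao, Harrow and Horodecki~\cite{BHH16} and improved in~\cite{Haf22,CHH25}, among other works. Those bounds deteriorate with the representation or with~$n$. Baer and Haah~\cite{BH26} removed both dependences. For Clifford circuits they factor out the Pauli group, pass to a Gelfand pair, and find the three-qubit gap by computer from the character table of $\Sp(6;\FF_2)$. Knabe's bound~\cite{Kna88} and the detectability lemma~\cite{AALV09} then give a gap for the brickwork. For Haar gates they approximate the Clifford conjugation in a Pauli rotation by $2^{10}$ brickwork steps, and convert several times between products and averages of projectors.

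Dong and Fan~\cite{DF26} have since determined the exact gaps. For $n\ge4$ qubits the brickwork gap is $1-\frac45\cos\frac\pi n$, so our constants are not optimal. Their route, outlined in~\cite[\S1.4]{DF26}, goes through sharp angles between Clifford-fixed subspaces and a comparison theorem for paths. They then bound the Clifford-invariant component of a vector fixed by Haar gates, treating four ranges of $n$ separately. Our \S\ref{sec:unitary} uses the same splitting into a Clifford-invariant component and a remainder, but needs only a crude estimate.

For Pauli rotations we claim no new idea. Section~\ref{sec:rotations} condenses the triangle argument of~\cite{BH26}, which adapts Caputo's treatment of Kac's walk~\cite{Cap08}. The one-qubit estimate for continuous angles goes back to~\cite{Mas03,CCL03,HLT25}, and we derive it with zonal harmonics as in~\cite[Lemma~3.4]{DF26}.

The tools behind \S\ref{sec:clifford} are classical. Taking differences of nested projectors is the martingale method of Lu--Yau~\cite{LY93} and Nachtergaele~\cite{Nac96}, which was applied to random circuits in~\cite{BHH16}. Lemma~\ref{lem:doeblin} is Doeblin's minorization argument. Fixing the images of the Paulis one at a time is a standard way to sample a Clifford unitary~\cite{KS14}, and transitivity on pairs of Paulis underlies the $3$-design property~\cite{Web16}. The closest statement to Proposition~\ref{prop:grow} that we know is due to Li~\cite[Lemma~7]{Li26}. It is an analogue for Haar gates and blocks of at least ten qubits, and it is deduced from the known gap. We argue in the opposite direction. We have not seen the orbit count of \S\ref{sec:count} or the parity argument of Corollary~\ref{cor:overlap} used to prove these gaps.

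\subsection{Proof ideas}

Knabe's bound compares two neighboring gates, and it needs an accurate value for the angle between their fixed spaces. We instead compare the gate on qubits $k,k+1$ with the whole Clifford group on qubits $1,\dots,k$. A rough estimate is then enough. The proportions of commuting and anticommuting Paulis on two qubits are already close to those on any number of qubits. As a result, one gate randomizes $\sigma^z_{k+1}$ with probability at least $4/5$, and with $\sigma^z_{k+1}$ held fixed it randomizes $\sigma^x_{k+1}$ with probability at least $3/4$. All that matters is
\[
\frac45\cdot\frac34=\frac35>\frac12 .
\]

To use this, split a vector into levels, where level $k$ is invariant under the Clifford group of the first $k$ qubits and orthogonal to everything invariant under that of the first $k+1$. A vector fixed by the gate on $k,k+1$ turns out to prefer level $k-1$ to level $k$ by a ratio of at least $3:2$. Hence the vectors fixed by the odd layer lie mostly on even levels, and those fixed by the even layer lie mostly on odd levels. Two such vectors cannot be nearly parallel, which is~(4).

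For~(3) it remains to deal with Clifford-invariant vectors. By~(1), they are far from being fixed even by the rotations of a single qubit, and each Haar layer contains such rotations.

\subsection{Conventions and remarks}

Representations are finite dimensional and unitary, and operators carry the operator norm. By complete reducibility, $1-\Delta(\nu,G)$ is the supremum of $\norm{M(\nu,\rho)}$ over nontrivial irreps~$\rho$.

\begin{remark}\label{rem:clifford}
We use two standard properties of the Clifford group.
\begin{enumerate}
\item[(a)] Among the signed Paulis supported in $S$, conjugation by $\LCl(S)$ is transitive on single operators, on ordered anticommuting pairs, and on ordered commuting pairs $(P,Q)$ with $Q\neq\pm P$.
\item[(b)] $\Cl(n)$ is generated by $\calZ$ and the rotations $e^{\ii\pi P/4}$, $P\in\calP_n$.
\end{enumerate}
Indeed, $\LCl(S)$ acts on Paulis modulo phases as the full group $\Sp(2\abs S;\FF_2)$, and the kernel consists of scalar multiples of Paulis~\cite[\S II]{Haa17}. Thus (a) is Witt's extension theorem~\cite{Tay92}, with the signs corrected by conjugating with a Pauli. Property (b) holds because the $e^{\ii\pi P/4}$ square to $\ii P$ and induce the transvections, which generate the symplectic group~\cite{Tay92}.
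\end{remark}

\begin{remark}\label{rem:layers}
Consider either brickwork walk on its group $G$. We say that a vector is \emph{fixed by the odd layer} if it is fixed by every allowed gate $U_k$ with $k$ odd, and likewise for the even layer. Let $Q_{\rm odd}$ and $Q_{\rm even}$ project onto these two subspaces. Different gates in one layer commute, so the moment operator is $Q_{\rm even}Q_{\rm odd}$, and
\[
\norm{M(\nu,\rho)-\Pi(G)}
=\norm[\big]{(Q_{\rm even}-\Pi(G))(Q_{\rm odd}-\Pi(G))}
=\sup_{v,w}\,\abs{\langle v,w\rangle}.
\]
Here $v$ and $w$ range over vectors of norm at most one in $\ker\Pi(G)$ that are fixed by the odd and the even layer, respectively. If $n=2$, the only gate is Haar distributed on $G$ and the gap is~$1$. We therefore assume $n\ge3$ in the proofs of \S\ref{sec:clifford} and \S\ref{sec:unitary}.
\end{remark}

The next lemma turns a count of orbits into an inequality that holds in every representation.

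\begin{lemma}\label{lem:doeblin}
Let a finite group $G$ act transitively on a set $\Omega$, let $K$ be the stabilizer of $a\in\Omega$, and let $H\le G$. Suppose that $0<c<1$ and
\begin{equation}\label{eq:share}
\frac{\abs{O\cap Ha}}{\abs{Ha}}\ \ge\ c\,\frac{\abs O}{\abs\Omega}
\qquad\text{for every $K$-orbit }O\subseteq\Omega .
\end{equation}
Then every $H$-fixed vector $u$ in any representation of $G$ satisfies
\[
\norm{u-\Pi(K)u}^2\ \ge\ c\,\norm{u-\Pi(G)u}^2 .
\]
\end{lemma}

\begin{proof}
Let $g=khk'$, where $k,k'\in K$ and $h\in H$ are uniform and independent. The point $ga=kha$ lands in an orbit $O$ with probability $\abs{O\cap Ha}/\abs{Ha}$, and is then uniform in $O$. By~\eqref{eq:share}, it takes each value with probability at least $c/\abs\Omega$. Given $ga$, the factor $k'$ makes $g$ uniform in its coset $gK$. So $g$ takes each value with probability at least $c/\abs G$, and
\[
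\Pi(K)\Pi(H)\Pi(K)=\avg\rho(g)=c\,\Pi(G)+(1-c)R,
\]
where $R$ is an average of operators $\rho(g')$, $g'\in G$. On the subrepresentation $\ker\Pi(G)$ this gives $\norm{\Pi(K)\Pi(H)}^2\le1-c$.

Subtracting $\Pi(G)u$ from $u$ changes neither side of the claim, so assume $\Pi(G)u=0$. Then $\norm{\Pi(K)u}^2=\norm{\Pi(K)\Pi(H)u}^2\le(1-c)\norm u^2$, and the claim follows by Pythagoras.
\end{proof}

\section{Clifford circuits}\label{sec:clifford}

Fix any representation of $\Cl(n)$, and write
\[
G_k=\LCl(\{1,\dots,k\}),\qquad B_k=\LCl(\{k,k+1\}).
\]

\begin{proposition}\label{prop:grow}
If $2\le k\le n-1$ and $u$ is fixed by $B_k$, then
\[
\norm{u-\Pi(G_k)u}^2\ \ge\ \frac35\,\norm{u-\Pi(G_{k+1})u}^2 .
\]
\end{proposition}

We first derive the gap from this proposition, and prove the proposition in \S\ref{sec:count}.

\begin{corollary}\label{cor:overlap}
Let $v,w\in\ker\Pi(\Cl(n))$. If $v$ is fixed by $B_k$ for all odd $k$, and $w$ is fixed by $B_k$ for all even $k$, then $\abs{\langle v,w\rangle}\le\frac{49}{50}\norm v\norm w$.
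\end{corollary}

\begin{proof}
Put $A_1=\one$ and $A_k=\Pi(G_k)$ for $2\le k\le n$. These projectors decrease with $k$. Their differences
\[
D_k=A_k-A_{k+1}\qquad(1\le k\le n-1)
\]
are therefore mutually orthogonal projectors with sum $\one-\Pi(\Cl(n))$.

Suppose that $x$ is fixed by $B_k$. If $k=1$, then $D_1x=0$ because $B_1=G_2$. If $k\ge2$, then $u=A_{k-1}x$ is also fixed by $B_k$, since $B_k$ and $G_{k-1}$ act on disjoint qubits. We have $u-A_ku=D_{k-1}x$ and $u-A_{k+1}u=D_{k-1}x+D_kx$, so Proposition~\ref{prop:grow} reads
\begin{equation}\label{eq:levels}
\norm{D_kx}^2\le\frac23\,\norm{D_{k-1}x}^2 .
\end{equation}

Now take $v,w$ of unit length, and let $E=\sum_{k\text{ even}}D_k$, $p=\norm{Ev}^2$ and $q=\norm{Ew}^2$. Summing \eqref{eq:levels} over odd $k\ge3$ for $v$, and over even $k$ for $w$, gives $1-p\le\frac23p$ and $q\le\frac23(1-q)$. That is, $p\ge\frac35$ and $q\le\frac25$. Split $\langle v,w\rangle$ along $E$ and $\one-E$, and use Cauchy--Schwarz twice:
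\[
\abs{\langle v,w\rangle}
\le\sqrt p\,\sqrt q+\sqrt{1-q}\,\sqrt{1-p}
\le\sqrt{(p+1-q)(q+1-p)}
=\sqrt{1-(p-q)^2}.
\]
The last expression is at most $\sqrt{1-1/25}\le1-1/50$.
\end{proof}

\begin{theorem}[implying \ref{thm:main}(4)]\label{thm:BRCC}
For $n\ge2$ we have $\Delta(\nu_{\mathsf{BRCC}},\Cl(n))\ge1/50$.
\end{theorem}

\begin{proof}
Combine Remark~\ref{rem:layers} with Corollary~\ref{cor:overlap}.
\end{proof}

\subsection{Orbit counting}\label{sec:count}

\begin{proof}[Proof of Proposition~\ref{prop:grow}]
Let $X,Y,Z$ be the Pauli matrices on qubit $k+1$, and put $N=4^{k+1}$. All groups act by conjugation. Let $J$ be the stabilizer of $Z$ in $G_{k+1}$. An operator that commutes with both $X$ and $Z$ acts trivially on qubit $k+1$, so the stabilizer of $X$ in $J$ is $G_k$. We apply Lemma~\ref{lem:doeblin} to each inclusion in $G_k\le J\le G_{k+1}$, reading off all orbits from Remark~\ref{rem:clifford}(a).

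\medskip
\noindent\emph{Step i.} Take $(G,K,H,a)=(G_{k+1},J,B_k,Z)$. Then $\Omega$ is the set of signed Paulis on the first $k+1$ qubits, and $Ha$ consists of those supported in $\{k,k+1\}$. There are four $J$-orbits:
\[
\begin{array}{c|ccc|c}
O&\{Z\},\ \{-Z\}&\text{all others commuting with }Z&\text{all anticommuting with }Z&\text{total}\\\hline
\abs O&1\text{ each}&N-4&N&2N-2\\
\abs{O\cap Ha}&1\text{ each}&12&16&30
\end{array}
\]
Since $N\ge16$, we have
\[
\frac1{30}\ge\frac1{2N-2},\qquad
\frac{12}{30}=\frac45\cdot\frac12\ge\frac45\cdot\frac{N-4}{2N-2},\qquad
\frac{16}{30}\ge\frac N{2N-2}.
\]
Thus \eqref{eq:share} holds with $c=4/5$.

\medskip
\noindent\emph{Step ii.} Take $(G,K,H,a)=(J,G_k,B_k\cap J,X)$. Now $\Omega$ is the set of signed Paulis on the first $k+1$ qubits that anticommute with $Z$, and again $Ha$ consists of those supported in $\{k,k+1\}$. With $Q$ running over the signed Paulis on the first $k$ qubits, there are six $G_k$-orbits:
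\[
\begin{array}{c|cc|c}
O&\{X\},\ \{-X\},\ \{Y\},\ \{-Y\}&\{QX\}_Q,\ \{QY\}_Q&\text{total}\\\hline
\abs O&1\text{ each}&N/2-2\text{ each}&N\\
\abs{O\cap Ha}&1\text{ each}&6\text{ each}&16
\end{array}
\]
Here $\frac1{16}\ge\frac1N$ and $\frac6{16}=\frac34\cdot\frac12\ge\frac34\cdot\frac{N/2-2}N$, so \eqref{eq:share} holds with $c=3/4$.

\medskip
The vector $u$ is fixed by $H$ in both steps. Hence
\[
\norm{u-\Pi(G_k)u}^2\ \ge\ \frac34\,\norm{u-\Pi(J)u}^2\ \ge\ \frac34\cdot\frac45\,\norm{u-\Pi(G_{k+1})u}^2 .\qedhere
\]
\end{proof}

\section{Random Pauli Rotations}\label{sec:rotations}

We treat the two walks together, using the following notation.
\[
\begin{array}{c|ccc}
&G&\Theta&\delta\\\hline
\text{continuous case}&\SU(2^n)&\RR/2\pi\ZZ&1/4\\
\text{discrete case}&\Cl(n)&\frac\pi4\ZZ/2\pi\ZZ&1/2
\end{array}
\]
For a Pauli $P$, let $\Pi_P$ project onto the vectors fixed by $\{e^{\ii\theta P}:\theta\in\Theta\}$. Note that $\Pi_{-P}=\Pi_P$. Let $L\le\SU(2)$ be generated by the three such subgroups with $P=\sigma^x,\sigma^y,\sigma^z$. In the continuous case $L=\SU(2)$. In the discrete case $L$ is the double cover, of order $48$, of the rotation group of the octahedron.

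\begin{lemma}\label{lem:qubit}
In every nontrivial irrep of $L$ we have $\norm{\Pi_{\sigma^x}+\Pi_{\sigma^y}+\Pi_{\sigma^z}}\le2-\delta$.
\end{lemma}

\begin{proof}
The three subgroups are conjugate in $L$, so we may assume $\Pi_{\sigma^z}\ne0$. In the action of $L$ on the Bloch sphere, the stabilizer of the north pole is $\{e^{\ii\theta\sigma^z}:\theta\in\Theta\}$. By Frobenius reciprocity, the irrep therefore occurs among the mean-zero functions on the orbit of the pole.

In the discrete case the orbit consists of the six vertices of the octahedron. The projector $\Pi_{\sigma^a}$ keeps the two values of a function on the $a$-axis and replaces the other four by their mean. On a mean-zero function $f$, the sum of the three projectors thus gives $s\mapsto f(s)+\frac14\big(f(s)+f(-s)\big)$. This map has norm at most $3/2$.

In the continuous case the irrep is the space of spherical harmonics of some degree $\ell\ge1$, and $\Pi_{\sigma^a}$ projects onto the line of the zonal harmonic about the $a$-axis. By the addition formula, unit zonal harmonics about perpendicular axes have inner product $\kappa_\ell$, the value at $0$ of the $\ell$th Legendre polynomial. It vanishes for odd $\ell$. The values $\kappa_{2j}=(-1)^j\binom{2j}j4^{-j}$ are $-\frac12,\frac38,-\frac5{16},\dots$ and decrease in modulus, so $-\frac12\le\kappa_\ell\le\frac38$. The sum of the three projectors has the same norm as the Gram matrix of the three harmonics. The eigenvalues of that matrix are $1+2\kappa_\ell$ and $1-\kappa_\ell$, both at most $7/4$.
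\end{proof}

\begin{theorem}[implying \ref{thm:main}(1) and (2)]\label{thm:rotations}
For $n\ge1$,
\[
\Delta(\nu_{\mathsf{RPR}},\SU(2^n))\ge\frac1{16}\cdot\frac{4^n}{4^n-1},
\qquad
\Delta(\nu_{\mathsf{RPCR}},\Cl(n))\ge\frac18\cdot\frac{4^n}{4^n-1}.
\]
\end{theorem}

\begin{proof}
Fix a nontrivial irrep of $G$. In the discrete case we may assume that $\calZ$ acts trivially, since otherwise the average over $\calZ$ makes the moment operator zero. Put $F_P=\one-\Pi_P$ and $\calH=\avg_{P\in\calP_n}F_P$. The moment operator is $\one-\calH\succeq0$. A vector in $\ker\calH$ is fixed by every $e^{\ii\theta P}$ with $\theta\in\Theta$, and hence by $G$. In the continuous case this is because the $\ii P$ span $\mathfrak{su}(2^n)$, and in the discrete case it is Remark~\ref{rem:clifford}(b). So $\calH$ is positive definite, and we must bound its least eigenvalue.

Each anticommuting pair $P,Q\in\calP_n$ lies in a unique \emph{triangle} $T=\{P,Q,R\}\subseteq\calP_n$, where $R$ is proportional to $PQ$. The algebra embedding $\sigma^x\mapsto P$, $\sigma^y\mapsto Q$ sends $\sigma^z$ to $\pm R$ and maps $L$ into~$G$. Decompose the representation under this copy of $L$. By Lemma~\ref{lem:qubit}, every eigenvalue of $h_T=F_P+F_Q+F_R$ is either $0$ or at least $1+\delta$. Summing over the six ordered pairs in $T$, we get
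\[
\sum_{P'\neq Q'\in T}F_{P'}F_{Q'}=h_T^2-h_T\succeq\delta\,h_T .
\]

Now draw $P,Q\in\calP_n$ uniformly and independently. If they commute, then so do the projectors $F_P$ and $F_Q$, and $F_PF_Q\succeq0$. For every value of $P$, they anticommute with probability $r=\frac{4^n}{2(4^n-1)}$. Conditioned on anticommuting, they form a uniform ordered pair in a uniform triangle. All Paulis lie in equally many triangles, so $\avg_Th_T=3\calH$. Therefore
\[
\calH^2=\avg_{P,Q}F_PF_Q\ \succeq\ \frac r6\,\avg_T\,(h_T^2-h_T)\ \succeq\ \frac{r\delta}2\,\calH .
\]
Every eigenvalue of $\calH$ is thus at least $\frac{r\delta}2=\frac\delta4\cdot\frac{4^n}{4^n-1}$.
\end{proof}

\section{Brickwork Random Unitary Circuits}\label{sec:unitary}

\begin{theorem}[implying \ref{thm:main}(3)]\label{thm:BRUC}
For $n\ge2$ we have $\Delta(\nu_{\mathsf{BRUC}},\SU(2^n))\ge1/800$.
\end{theorem}

\begin{proof}
Fix a nontrivial irrep $\rho$ of $\SU(2^n)$, and let $v,w$ be unit vectors fixed by the odd and the even layer of Haar gates, respectively. By Remark~\ref{rem:layers} it suffices to bound $\abs{\langle v,w\rangle}$ for $n\ge3$. Let $C=\Pi(\Cl(n))$, and put $v'=v-Cv$ and $w'=w-Cw$.

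Let $\Pi_P$ be as in the continuous case of \S\ref{sec:rotations}. The Clifford group is transitive on signed Paulis, so $C\Pi_PC$ does not depend on $P$. It therefore equals its average over $P$, and Theorem~\ref{thm:rotations} gives
\[
\norm{C\Pi_P}^2=\norm{C\Pi_PC}=\norm{C\,M(\nu_{\mathsf{RPR}},\rho)\,C}\le\frac{15}{16}.
\]
Both layers have a gate on qubit $2$, so $\Pi_Pv=v$ and $\Pi_Pw=w$ for $P=\sigma^z_2$. Hence $\norm{Cv}^2$ and $\norm{Cw}^2$ are at most $15/16$, which means that $\norm{v'}\ge\frac14$ and $\norm{w'}\ge\frac14$.

The vectors $v'$ and $w'$ lie in $\ker C$ and are fixed by the odd and the even layer of Clifford gates, respectively. Apply Corollary~\ref{cor:overlap} to the restriction of $\rho$ to $\Cl(n)$. Since $\norm{Cv}\norm{Cw}+\norm{v'}\norm{w'}\le1$ by Cauchy--Schwarz, we conclude that
\[
\abs{\langle v,w\rangle}
\le\norm{Cv}\norm{Cw}+\frac{49}{50}\norm{v'}\norm{w'}
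\le1-\frac1{50}\norm{v'}\norm{w'}
\le1-\frac1{800}.\qedhere
\]
\end{proof}

\end{document}
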